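\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}

\title[Convergence to global minima for Gradient Descent]{Convergence to global minima for Gradient Descent with Armijo or continuous learning rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Truong constructed a learning rate $h(x)$ which is continuous, satisfies Armijo's condition, and makes the iteration $x_{n+1}=x_n-h(x_n)\nabla f(x_n)$ avoid saddle points. Any learning rate with the first two properties is trapped by every strict local minimum. We ask which of the two is responsible, and show that neither is on its own.

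{\bf Theorem.} Let $0<\alpha<1/2$. There is an explicit randomised rule for the learning rate, using neither memory nor knowledge of the global minimum, with the following property. Let $f:\R^k\to\R$ be a $C^3$ Morse function with compact sublevels, whose Hessian has distinct eigenvalues at each non-global local minimum. Then every step satisfies Armijo's condition with constant $\alpha$, and for almost every $x_0$ the sequence $\{x_n\}$ almost surely converges to a {\bf global} minimum.

No rule can do this if $\alpha\geq 1/2$, or if repeated eigenvalues are allowed. We also keep continuity and give up Armijo's condition. For a generic $f$ with compact sublevels and bounded critical set, there is a bounded continuous function $\varphi$ of {\bf one} variable such that the deterministic iteration with $h=\varphi\circ f$ converges to a global minimum from almost every initial point.
\end{abstract}
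\maketitle

\section{Introduction}
We study whether Gradient Descent (GD) can find a global minimum when the only freedom is the learning rate. This section explains the question and states the results. Earlier work is reviewed in the Appendix.

\subsection{Gradient descent methods}
For $f:\R^k\to\R$ and $t>0$ put $G_t(x)=x-t\nabla f(x)$. A GD sequence has the form $x_{n+1}=G_{\delta_n}(x_n)$, with learning rates $\delta_n>0$. Given $0<\alpha<1$, the rate $t$ satisfies {\bf Armijo's condition} \cite{armijo} at $x$ if
\[
f(G_t(x))-f(x)\leq-\alpha t\|\nabla f(x)\|^2 .
\]
In the continuous version of Backtracking GD, Truong \cite{truong} takes $\delta_n=h(x_n)$ for a smooth function $h$ adapted to $f$. It satisfies Armijo's condition everywhere, and the orbits of $H(x)=G_{h(x)}(x)$ which converge to a saddle point start in a null set.

We say that $f$ has compact sublevels if all the sets $\{f\leq c\}$ are compact. The coordinates of a vector $v$ are written $v^{(i)}$, and $B(p,r)$ is an open ball.

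\subsection{Spurious minima}
Call a critical point {\bf spurious} if it is not a global minimum. There is much freedom in the choice of Truong's $h$, so one may hope to avoid spurious local minima too. Consider three properties of a function $h>0$:

(C) $h$ is continuous.

(A) $h(x)$ satisfies Armijo's condition at every $x$.

(G) Almost every orbit of $H$ converges to a global minimum.

If $f$ has a spurious strict local minimum $p$, these are incompatible, by the argument of the Capture Theorem \cite{bertsekas}. Indeed, take a closed ball $\overline B$ about $p$ on which $p$ is the only minimiser. For small $\eta>0$, the set $N=\overline B\cap\{f<f(p)+\eta\}$ is mapped into $\overline B$ by (C), and hence into $N$ by (A).

{\bf Question.} Is (G) compatible with (A) alone? Is it compatible with (C) alone?

There is an apparent obstacle in both cases. Each step searches a single ray, and in high dimension this ray will usually miss the set $\{f<f(p)\}$.

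\subsection{The main results}
A {\bf fallback rate} is a $C^1$ function $h_0>0$ satisfying (A), for which $H_0(x)=G_{h_0(x)}(x)$ is a local diffeomorphism. One exists for every $C^2$ function with compact sublevels (Lemma \ref{LemSafe}). If $\|\nabla^2f\|\leq L$ and $\alpha\leq1/2$, any positive constant less than $1/L$ will do.

\begin{definition}[Spectral Backtracking GD]\label{DefSpectral}
Fix $0<\alpha<1/2$ and a fallback rate $h_0$. Let $\ell_n,\zeta_n$ $(n\geq0)$ be independent random variables, with $\ell_n$ exponential of mean $1$ and $\zeta_n$ uniform on $[-1,1]$.

Suppose that $g=\nabla f(x_n)\neq0$ and that $\nabla^2f(x_n)$ has eigenvalues $0<\lambda_1<\dots<\lambda_k$. Write $g$ in a corresponding orthonormal eigenbasis, and put
\[
S=1+\sum_{i<l}\Big(\frac{\lambda_l}{\lambda_i}+\frac{\lambda_l}{\lambda_l-\lambda_i}\Big),\qquad M=\frac{8S}{1-2\alpha},\qquad \epsilon=M^{-2k^2}.
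\]
Let $j_n$ be the largest index $j$ with $|g^{(j)}|\geq\|g\|/M$; it exists since $S\geq k$. Let $\delta_n$ be the first of the three numbers
\[
\delta'=\frac{\ell_n}{\|g\|}+\frac1{\|g\|^{1/2}},\qquad \delta''=\frac{1-\epsilon\zeta_n}{\lambda_{j_n}},\qquad h_0(x_n)
\]
which satisfies Armijo's condition at $x_n$. In all other cases let $\delta_n=h_0(x_n)$. Set $x_{n+1}=x_n-\delta_n\nabla f(x_n)$.
\end{definition}

\begin{theorem}\label{ThmArmijo}
Let $0<\alpha<1/2$, and let $f:\R^k\to\R$ be $C^3$ with compact sublevels. Assume that the spurious critical points are non-degenerate, and that $\nabla^2f$ has $k$ distinct eigenvalues at each spurious local minimum. Construct $\{x_n\}$ by Definition \ref{DefSpectral}, so that every step satisfies Armijo's condition. Then:

(i) For almost every $x_0$, almost surely $f(x_n)$ decreases to $\min f$.

(ii) If the global minima are also non-degenerate, then for almost every $x_0$, almost surely $\|x_n-x_\infty\|=O(\theta^n)$ for some {\bf global} minimum $x_\infty$ and some $\theta<1$.

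(iii) In the situation of (ii), there is also a deterministic Borel function $h$ with properties (A) and (G).
\end{theorem}

The assumptions on $\alpha$ and on the eigenvalues cannot be removed, however the learning rates are chosen.

\begin{theorem}\label{ThmSharp}
(i) Let $A$ be a positive definite matrix. Assume that $\alpha\geq1/2$, or that $A$ has a repeated eigenvalue. Then there is a smooth Morse function $f$ with compact sublevels such that:
\begin{itemize}
\item $0$ is a spurious local minimum with Hessian $A$, and the Hessians at the other critical points have distinct eigenvalues;
\item for $x_0$ in a non-empty open set, {\bf every} GD sequence satisfying Armijo's condition has $\inf_nf(x_n)>\min f$.
\end{itemize}

(ii) If $\alpha>1/2$ and $k\geq2$, then $A$ and $f$ can be chosen so that the second property holds for all functions close to $f$ in the uniform $C^2$ norm.
\end{theorem}

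The next result keeps (C) instead of (A).

\begin{theorem}\label{ThmCont}
Let $f:\R^k\to\R$ be $C^3$, with compact sublevels and finitely many critical points. Assume that:

(a) at each spurious critical point, $\nabla^2f$ has $k$ distinct non-zero eigenvalues, and in an orthonormal eigenbasis $\partial_i\partial_j^2f\neq0$ for all $i\neq j$;

(b) every level set of $f$ meets every line in a finite set.

Let $0<\alpha<1$, and let $W\subset\R$ be any open set containing the values of $f$ at its spurious critical points. Then there is a bounded {\bf continuous} function $\varphi:\R\to(0,\infty)$ such that, for $H(x)=x-\varphi(f(x))\nabla f(x)$:

(i) Armijo's condition holds at every $x$ with $f(x)\notin W$.

(ii) For all $x_0$ outside a closed set of Lebesgue measure $0$, the sequence $x_{n+1}=H(x_n)$ converges to a {\bf global} minimum.
\end{theorem}

{\bf Remarks.} By Thom's transversality theorem \cite{gg}, conditions (a) and (b) and the Hessian conditions of Theorem \ref{ThmArmijo} hold on a residual set of smooth functions in the Whitney topology. For (b), it suffices that the first $2k$ derivatives of $t\mapsto f(x+tv)$ at $0$ never all vanish. Their vanishing imposes $2k$ independent equations on the $(2k-1)$-dimensional manifold of pairs $(x,v)$ with $\|v\|=1$.

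These results are qualitative, and we claim no useful bound on the time needed to leave a spurious minimum. The function $\varphi$ depends on $f$ and is not explicit.

Here is the idea behind Theorem \ref{ThmArmijo}. Near a local minimum, a rate close to $1/\lambda_j$ almost cancels the $j$-th coordinate of the gradient. If this is done once for each $j$, the small residues can form any direction, and the long step $\delta'$ can then reach any lower valley. This requires that no coordinate is negligible at the start, whereas ordinary GD makes all but one negligible. The main step is a volume estimate showing that the choice of $j_n$ restores the balance infinitely often.

For Theorem \ref{ThmCont}, we first show that suitable rates lead from every non-critical point to a neighbourhood of the global minima. We then take $\varphi$ to be a random series oscillating on finer and finer scales. Along an orbit, each scale acts like a fresh source of random learning rates.

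\subsection{Plan of the paper}
Section 2 contains the proofs, with Theorem \ref{ThmSharp} established through examples. Section 3 lists open questions. The Appendix compares the results with earlier ones and credits the ideas that we borrow.

\section{Proofs of the main results and some examples}
We use the following form of the centre-stable manifold theorem \cite[Theorem III.7]{shub}. If a $C^1$ local diffeomorphism fixes $p$ and its derivative there has an eigenvalue of modulus $>1$, then the points whose forward orbits stay in a small enough neighbourhood of $p$ form a null set. We also need two simple lemmas. The first is a variant of the construction in \cite{truong}, and the second is essentially in \cite{mb}.

\begin{lemma}\label{LemSafe}
Let $f$ be $C^2$ with compact sublevels, and let $0<\alpha<1$. There is a smooth $\varphi_0:\R\to(0,1]$ such that every $0<t\leq\varphi_0(f(x))$ satisfies Armijo's condition at $x$, and $\varphi_0\circ f$ is a fallback rate.
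\end{lemma}
\begin{proof}
Let $L(s)=1+\max\{\|\nabla^2f(G_t(x))\|:f(x)\leq s,\ 0\leq t\leq1\}$, with $\max\emptyset=0$. Choose a smooth non-increasing $\varphi_0$ with $0<\varphi_0\leq(1-\alpha)/L$. Taylor's formula gives Armijo's condition. The matrix $DH_0=I-\varphi_0(f)\nabla^2f-\varphi_0'(f)\nabla f\nabla f^T$ is positive definite, because $\varphi_0(f)\|\nabla^2f\|<1$ and $\varphi_0'\leq0$.
\end{proof}

\begin{lemma}\label{LemNull}
If $f$ is $C^2$ and $E\subset\R^k$ is null, then $\{(x,t):G_t(x)\in E\}$ is null in $\R^{k+1}$.
\end{lemma}
\begin{proof}
For each $x$, the determinant of $I-t\nabla^2f(x)$ vanishes for only finitely many $t$. Hence $(x,t)\mapsto(G_t(x),t)$ is a local diffeomorphism outside a closed null set.
\end{proof}

\subsection{Proof of Theorem \ref{ThmArmijo}}
Write $g_n=\nabla f(x_n)$ and $c=\lim f(x_n)$.

\smallskip
{\bf Step 1: convergence.} Assume that the critical points in $\{f=c\}$ are non-degenerate, and hence finite in number. We show that $x_n$ converges geometrically to one of them. We may assume that $g_n\neq0$ for all $n$.

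All three candidate rates are bounded away from $0$ on the compact set $\{f\leq f(x_0)\}$. So $f(x_n)-f(x_{n+1})\geq c_1\|g_n\|^2$ for some $c_1>0$. Thus $g_n\to0$, and $x_n$ approaches the set of critical points in $\{f=c\}$. Near this set $f-c\leq c_2\|\nabla f\|^2$. It follows that $f(x_n)-c$ and $\|g_n\|$ decay geometrically.

Accepting $\delta'$ lowers $f$ by at least $\alpha\|g_n\|^{3/2}$, which exceeds $f(x_n)-c$ for large $n$. So $\delta'$ is accepted only finitely often. The other two rates are bounded near a non-degenerate critical point. Hence $\|x_{n+1}-x_n\|$ decays geometrically, as required.

\smallskip
{\bf Step 2: reduction to local minima.} By Fubini's theorem, we may take $x_0$ to be a standard Gaussian vector independent of all $\ell_n,\zeta_n$. Let $\mathcal F_n$ be generated by $x_0$ and the $\ell_i,\zeta_i$ with $i<n$.

Each $x_n$ has an absolutely continuous law. This follows by induction, because each of the three candidates for $x_{n+1}$ almost surely misses a given null set. For $h_0$, use that $H_0$ is a local diffeomorphism. For $\delta'$ and $\delta''$, which have densities given $x_n$, use Lemma \ref{LemNull}.

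The spurious critical points are countable, so almost surely no $x_n$ is one of them. Near one with a negative Hessian eigenvalue, the rule gives $x_{n+1}=H_0(x_n)$. By the centre-stable manifold theorem and absolute continuity, such a point is almost surely not the limit. By Step 1, part (i) will follow if we fix a spurious local minimum $p$ and show that the event $\mathcal C=\{x_n\to p\}$ has probability $0$.

\smallskip
{\bf Step 3: the iteration near $p$.} We first check that $\delta''$ satisfies Armijo's condition near $p$. Put $\gamma=1-2\alpha$. In the notation of Definition \ref{DefSpectral}, the choice of $j_n$ gives
\[
\delta''\,\frac{g^T\nabla^2f(x_n)g}{\|g\|^2}\leq\frac{1+\epsilon}{\lambda_{j_n}}\Big(\lambda_{j_n}+\frac{k\lambda_k}{M^2}\Big)\leq\Big(1+\frac\gamma8\Big)^2 .
\]
Since $1-\frac12(1+\gamma/8)^2>1-\frac12(1+\gamma)=\alpha$, the claim follows from Taylor's formula.

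Now choose orthonormal coordinates with $p=0$ and $A=\nabla^2f(0)=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, in increasing order. From here on $\lambda_i,S,M,\epsilon$ denote the values at $0$. The corresponding functions $\lambda_i(x)$, $\epsilon(x)$ are $C^1$ near $0$. Define
\[
\Phi_{j,\zeta}(x)=x-\frac{1-\epsilon(x)\zeta}{\lambda_j(x)}\nabla f(x),\qquad P_{j,\zeta}=I-\frac{1-\epsilon\zeta}{\lambda_j}A .
\]
As in Step 1, accepting $\delta'$ near $0$ brings the value below $f(0)$. So for $x_n\neq0$ near $0$,
\begin{equation}\label{EqAlt}
\text{either}\quad f(x_{n+1})<f(0)\quad\text{or}\quad x_{n+1}=\Phi_{j_n,\zeta_n}(x_n).
\end{equation}
The first alternative never occurs on $\mathcal C$. Uniformly in $|\zeta|\leq1$, we have
\begin{equation}\label{EqLin}
\begin{split}
D\Phi_{j,\zeta}(x)&=P_{j,\zeta}+O(\|x\|),\\
\nabla f(\Phi_{j,\zeta}(x))&=P_{j,\zeta}\nabla f(x)+O(\|\nabla f(x)\|^2).
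\end{split}
\end{equation}
For $i\neq j$ we have $1/S\leq|1-\lambda_i/\lambda_j|\leq S$ and $\epsilon\lambda_i/\lambda_j\leq1/(2S)$. So the diagonal entries $\mu_i$ of $P_{j,\zeta}$ satisfy
\begin{equation}\label{EqMu}
\mu_j=\epsilon\zeta,\qquad 4/M\leq|\mu_i|\leq M/4\quad(i\neq j).
\end{equation}
Finally, the eigenspaces vary continuously. Hence for $x_n$ near $0$, in our fixed coordinates,
\begin{equation}\label{EqSel}
|g_n^{(j_n)}|\geq\|g_n\|/(2M).
\end{equation}

\smallskip
{\bf Step 4: the gradient is balanced infinitely often.} Call $g_n\neq0$ {\bf balanced} if $|g_n^{(i)}|\geq\epsilon\|g_n\|$ for every $i$. We claim that almost surely on $\mathcal C$, infinitely many $g_n$ are balanced. This is clear for $k=1$, so let $k\geq2$ and put $\rho=(M^k\epsilon)^{1/(k-1)}<1$.

Suppose that $\mathcal C$ occurs and that $g_n$ is non-zero and unbalanced for all large $n$. For such an $n$, pick $i$ with $|g_n^{(i)}|<\epsilon\|g_n\|$. The $k$ indices $j_n,\dots,j_{n+k-1}$ either include $i$ or contain a repetition. So for some $0\leq m\leq k-1$, the index $j=j_{n+m}$ equals $i$ or is one of $j_n,\dots,j_{n+m-1}$. In both cases \eqref{EqLin} and \eqref{EqMu} give
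\[
|g_{n+m}^{(j)}|\leq\big(\epsilon(M/4)^m+o(1)\big)\|g_n\|\qquad(n\to\infty).
\]
Apply \eqref{EqSel} at time $n+m$, and then \eqref{EqLin} and \eqref{EqMu} to the remaining steps. For large $n$ we get
\[
\|g_{n+k-1}\|\leq\big(2M\epsilon(M/4)^{k-1}+o(1)\big)\|g_n\|\leq\tfrac34\rho^{k-1}\|g_n\|.
\]
Therefore, for all large $n$, the point $x_n$ lies in $B_n=\{\|x\|\leq\rho^n\}$. We show that convergence this fast has probability $0$.

For large $N$, let $E_N$ be the set of points $y_N$ for which some choice of indices $i_N,i_{N+1},\dots$ makes the sequence $y_{n+1}=\Phi_{i_n,\zeta_n}(y_n)$ satisfy $y_n\in B_n$ for all $n\geq N$. Let $\Omega_N$ be the event that $|\zeta_n|\geq n^{-2}$ for all $n\geq N$ and $\frac1n\sum_{i=N}^{n}\log|\zeta_i|\to-1$. By the Borel--Cantelli lemma and the law of large numbers, almost surely $\Omega_N$ holds for all large $N$.

On $\Omega_N$, for $n\geq N$ and $x\in B_n$, we have
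\[
\|P_{j,\zeta_n}^{-1}D\Phi_{j,\zeta_n}(x)-I\|=O(n^2\rho^n),
\]
with a deterministic constant. So if $N$ is large, $\Phi_{j,\zeta_n}$ is injective on the convex set $B_n$. Its Jacobian there has modulus at least $\frac12|\det P_{j,\zeta_n}|\geq\epsilon|\zeta_n|M^{1-k}$. Summing over the $k^{n-N}$ choices of $i_N,\dots,i_{n-1}$ gives
\[
\operatorname{vol}(E_N)\leq k^{n-N}\operatorname{vol}(B_n)\prod_{i=N}^{n-1}\frac{M^{k-1}}{\epsilon|\zeta_i|}
=O\Big(\big(3kM^{k-1}\rho^k/\epsilon\big)^n\Big).
\]
Now $3k\leq M$, and $(M^k\rho^k/\epsilon)^{k-1}=M^{2k^2-k}\epsilon<1$. Letting $n\to\infty$, we see that $E_N$ is null on $\Omega_N$.

Both $E_N$ and $\Omega_N$ depend only on $(\zeta_n)_{n\geq N}$. This sequence is independent of $x_N$, whose law is absolutely continuous. Hence $\PP(\Omega_N\cap\{x_N\in E_N\})=0$ for all large $N$, and the claim follows.

\smallskip
{\bf Step 5: escape from a balanced point.} We claim that there are $r,\kappa>0$ such that, whenever $\|x_n\|<r$ and $g_n$ is balanced,
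\begin{equation}\label{EqEscape}
\PP\big(f(x_{n+k+1})<f(0)\mid\mathcal F_n\big)\geq\kappa .
\end{equation}
Fix $q$ with $f(q)<f(0)$. Put $u=g_n/\|g_n\|$ and $\pi_i=\prod_{l\neq i}(1-\lambda_i/\lambda_l)\neq0$. We will choose first $\sigma>0$ small and then $r$ small. The implied constants below do not depend on $\sigma$, $r$ or $x_n$.

Consider the event that $\big|\ell_{n+k}-\|q\|\big|\leq\sigma$ and that, for $m=0,\dots,k-1$,
\[
\Big|\epsilon\zeta_{n+m}+\frac{\sigma q^{(j)}}{\pi_ju^{(j)}}\Big|\leq\sigma^2,\qquad\text{where } j=j_{n+m}.
\]
(Put $j_{n+m}=1$ if this index is undefined.) Since $|u^{(j)}|\geq\epsilon$, for small $\sigma$ each condition confines $\zeta_{n+m}$ to an $\mathcal F_{n+m}$-measurable subinterval of $[-1,1]$ of length $2\sigma^2/\epsilon$. So the event has conditional probability
\[
\kappa=(\sigma^2/\epsilon)^k\,\PP\big(\big|\ell_0-\|q\|\big|\leq\sigma\big)>0.
\]

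Suppose that it occurs and that $f(x_{n+k})\geq f(0)$, since otherwise we are done. Then the second alternative of \eqref{EqAlt} holds for $k$ steps. Take $r$ so small that the errors in \eqref{EqLin} over these steps contribute at most $\sigma^2\|g_n\|$.

The indices $j_n,\dots,j_{n+k-1}$ are distinct. Indeed, suppose that the first $m<k$ are distinct. The coordinates of $g_{n+m}$ with these indices are $O(\sigma)\|g_n\|$. By \eqref{EqMu}, the others have modulus at least $(\epsilon M^{-k}-\sigma^2)\|g_n\|$. For small $\sigma$, \eqref{EqSel} then forces $j_{n+m}$ to be new.

So each index is used exactly once, and
\[
\frac{g_{n+k}^{(i)}}{\|g_n\|}=\Big(-\frac{\sigma q^{(i)}}{\pi_iu^{(i)}}+O(\sigma^2)\Big)\big(\pi_i+O(\sigma)\big)u^{(i)}+O(\sigma^2)=-\sigma q^{(i)}+O(\sigma^2).
\]
Thus $-g_{n+k}/\|g_{n+k}\|=q/\|q\|+O(\sigma)$. For small $r$, the trial point $G_{\delta'}(x_{n+k})$ is therefore $q+O(\sigma)$. For small $\sigma$, its value is below $\frac12(f(0)+f(q))$. The decrease required by Armijo's condition is $\alpha(\ell_{n+k}\|g_{n+k}\|+\|g_{n+k}\|^{3/2})$, which tends to $0$ with $r$. So $\delta'$ is accepted, and \eqref{EqEscape} holds.

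\smallskip
{\bf Proof of (i) and (ii).} By Steps 4 and 5, almost surely on $\mathcal C$ we have $\PP(\mathcal C\mid\mathcal F_n)\leq1-\kappa$ infinitely often. By L\'evy's zero--one law, $\PP(\mathcal C\mid\mathcal F_n)\to1$ almost surely on $\mathcal C$. Hence $\PP(\mathcal C)=0$, which proves (i). Part (ii) follows from (i) and Step 1.

\smallskip
{\bf Proof of (iii).} Choose $c_*>\min f$ so that $O_0=\{f<c_*\}$ contains no spurious critical point. Let $O_{n+1}$ be the union of $O_n$ with the set of $x$ for which some $t>0$ satisfies Armijo's condition strictly and has $G_t(x)\in O_n$. These sets are open, and $t$ can be taken rational. By (i), applied with a constant in $(\alpha,1/2)$, their union has full measure.

Enumerate the positive rationals. On $O_{n+1}\setminus O_n$ let $h(x)$ be the first suitable one, and elsewhere let $h=h_0$. Then almost every orbit enters $O_0$, where it converges to a global minimum as in Step 1. \qed

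\subsection{Proof of Theorem \ref{ThmCont}}
Let $Z$ be the set of spurious critical points, $V=f(Z)$ and $X=\R^k\setminus Z$. Let $\varphi_0$ be as in Lemma \ref{LemSafe}. If $Z$ is empty then $\varphi_0$ works, so assume that it is not. Choose $c_*$ with $\min f<c_*<\min V$, and put $U=\{f<c_*\}$. We may shrink $W$ to a bounded subset of $(c_*,\infty)$.

It suffices to find a bounded continuous $\varphi>0$, with $\varphi\leq\varphi_0$ outside $W$, such that almost every orbit enters $U$. Indeed, the initial points of such orbits form an open set. Inside $U$, Armijo's condition gives $\nabla f(x_n)\to0$ and $x_{n+1}-x_n\to0$. So the orbit converges to one of the finitely many critical points in $U$, all of which are global minima.

Call the step $x\mapsto G_t(x)$ {\bf allowed} if $t<\varphi_0(f(x))$ or $f(x)\in W$. This is an open condition on $(x,t)$.

\begin{lemma}\label{LemSteer}
From every $x\in X$, finitely many allowed steps lead into $U$.
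\end{lemma}
\begin{proof}
Let $R$ be the set of points of $X$ reachable from $x$, and suppose that $R\cap U=\emptyset$. Let $p$ minimise $f$ on $\overline R$. If $p$ were not critical, a short step from a nearby point of $R$ would give a point of $R$ with a lower value. So $p\in Z$. Choose orthonormal coordinates with $p=0$ and $A=\nabla^2f(0)=\operatorname{diag}(\lambda_i)$. Every step starting near $0$ is allowed.

Let $C$ be the set of non-zero limits $\lim y_n/r_n$, where $y_n\in R$ and $0<r_n\to0$. It is non-empty and invariant under positive scaling. If $v\in C$, $t>0$ and $(I-tA)v\neq0$, then $(I-tA)v\in C$. Also $v^TAv\geq0$ on $C$, since $f\geq f(0)$ on $R$. It follows that
\begin{equation}\label{EqNeg}
v^{(i)}=0\quad\text{whenever } v\in C\text{ and }\lambda_i<0.
\end{equation}
Otherwise, applying $I-A/\lambda_l$ for all $\lambda_l>0$ would give a vector of $C$ with $v^TAv<0$.

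Take $v=\lim y_n/r_n\in C$ and $j$ with $v^{(j)}\neq0$, so that $\lambda_j>0$. Apply to $y_n$ the rates $1/\lambda_l$ for all $l\neq j$ with $\lambda_l>0$. For large $n$ we get points $z_n\in R$ of size $O(r_n)$. Their $j$-th coordinate $s_n$ satisfies $|s_n|\asymp r_n$, and $z_n^{(l)}=O(r_n^2)$ for each index $l$ used.

The coordinates with $\lambda_i<0$ are also $O(r_n^2)$. If not, they would dominate along a subsequence after one more step with rate $1/\lambda_j$, contradicting \eqref{EqNeg}. Passing to a subsequence,
\[
z_n=s_ne_j+s_n^2(w+o(1)),\qquad w^{(j)}=0.
\]
For $i\neq j$ put $c_i=\frac12\partial_i\partial_j^2f(0)$, which is non-zero by (a). Then
\[
\partial_jf(z_n)=\lambda_js_n+O(s_n^2),\qquad \partial_if(z_n)=s_n^2(\lambda_iw^{(i)}+c_i+o(1)).
\]
A step with a fixed rate $t\neq1/\lambda_j$ gives a sequence of the same form, with $w^{(i)}$ replaced by
\[
\frac{w^{(i)}-t(\lambda_iw^{(i)}+c_i)}{(1-t\lambda_j)^2}.
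\]
This tends to $0$ as $t\to\infty$. So we may assume that $w$ is small enough that $\tilde v^{(i)}:=w^{(i)}-(\lambda_iw^{(i)}+c_i)/\lambda_j\neq0$ for all $i\neq j$. The rates $(s_n-s_n^2)/\partial_jf(z_n)$ tend to $1/\lambda_j$, and they send $z_n$ to $s_n^2(\tilde v+o(1))$, where $\tilde v^{(j)}=1$.

Thus $C$ contains a vector $\tilde v$ with no zero coordinate. By \eqref{EqNeg}, all the $\lambda_i$ are positive. The map $(t_1,\dots,t_k)\mapsto\prod_l(I-t_lA)\tilde v$ vanishes at $(1/\lambda_1,\dots,1/\lambda_k)$. Its derivative there is diagonal, with non-zero entries $-\lambda_i\tilde v^{(i)}\prod_{l\neq i}(1-\lambda_i/\lambda_l)$. Hence $C=\R^k\setminus\{0\}$.

Finally, take $q\in U$ and $y_n\in R$ with $y_n/r_n\to-A^{-1}q$. Then $G_{1/r_n}(y_n)\to q$, a contradiction.
\end{proof}

Fix $T\geq1$ with $T|\lambda|\geq4$ for all Hessian eigenvalues $\lambda$ at points of $Z$. By linearisation, for each $T'>T$ there are $r_0>0$ and $\Lambda\geq2$ such that the balls $B(p,\Lambda r_0)$, $p\in Z$, are disjoint and
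\begin{equation}\label{EqExpand}
2\|x-p\|\leq\|G_t(x)-p\|\leq\Lambda\|x-p\|\qquad(x\in B(p,r_0),\ T\leq t\leq T').
\end{equation}

\begin{lemma}\label{LemBand}
There are bounded continuous functions $0<a<b$ on $\R$, with $b=\varphi_0$ outside $W$ and $a=T$ near $V$, such that from every point of $X$ one can reach $U$ using rates $a(f(x_n))<t_n<b(f(x_n))$.
\end{lemma}
\begin{proof}
Let $V_\eta=\{s:\dist(s,V)\leq\eta\}$, and fix $\eta_0>0$ with $V_{\eta_0}\subset W$. Take $r_0$ from \eqref{EqExpand} with $T'=T+1$. The set $f^{-1}(V_{\eta_0})\setminus\bigcup_pB(p,r_0)$ is compact and has no critical point. By (b) and compactness, there is $0<\eta\leq\eta_0$ such that each $x$ in it has $f(G_t(x))\notin V_\eta$ for some $t\in(T,T+1)$.

Together with \eqref{EqExpand}, this shows that rates in $(T,T+1)$ lead from any point of $X\cap f^{-1}(V_\eta)$ out of $f^{-1}(V_\eta)$. If $c^*>\sup W$ is large enough, the first point outside always lies in $U\cup Y$, where
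\[
Y=\{x:c_*\leq f(x)\leq c^*,\ \dist(f(x),V)\geq\eta\}.
\]

For each point of the compact set $Y$, take a path from Lemma \ref{LemSteer}, stopped when it enters $U$. Perturbing its rates one after another and using (b), we may assume that none of its points has value in $V$. The same rates work for nearby initial points.

So there are a finite set $\mathcal T$ of rates, a number $0<\eta'<\eta$ and a compact set $W'\subset W$ with the following property. Every point of $Y$ has a path to $U$ with rates in $\mathcal T$ and values outside $V_{\eta'}$, each step of which has $t<\varphi_0(f(x))$ or $f(x)\in W'$.

Choose $b\geq\varphi_0$ equal to $\varphi_0$ outside $W$, and larger than $T+1$ and $\max\mathcal T$ on $W'\cup V_{\eta_0}$. Choose $0<a\leq T$ equal to $T$ near $V$, and smaller than $\varphi_0/2$ and $\min\mathcal T$ outside $V_{\eta'}$. All the rates used above lie strictly between $a$ and $b$, which settles the case $f(x)\leq c^*$. From any other point we descend to $\{f\leq c^*\}$ with rates between $\varphi_0/2$ and $\varphi_0$, chosen to avoid the finite set $Z$.
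\end{proof}

We parametrise these rates by a {\bf control} $v\in\R$:
\[
\tau(s,v)=a(s)+\frac{b(s)-a(s)}{1+e^{-v}},\qquad F(x,v)=G_{\tau(f(x),v)}(x).
\]
Choose $r_0,\Lambda$ anew, so that the conclusion of \eqref{EqExpand} holds for all the maps $F(\cdot,v)$. Choose $c_0>\sup W$ larger than $f(F(x,v))$ whenever $f(x)\in W$. Whatever the controls, $U$ and the sets $\{f\leq c\}$ with $c\geq c_0$ are invariant, and every sequence enters $\{f\leq c_0\}$.

A {\bf core} is a set
\[
Q(c,r)=\{c_*\leq f\leq c\}\setminus\bigcup_{p\in Z}B(p,r),\qquad c\geq c_0,\quad 0<r\leq r_0.
\]
It is compact and contains no critical point. By \eqref{EqExpand}, every controlled sequence which avoids $Z$ visits $Q(c,r)\cup U$ infinitely often.

If $K$ is a compact set without critical points and $J$ is a compact interval, then
\begin{equation}\label{EqSpread}
\sup_{x\in K,\ s\in\R}\operatorname{Leb}\{v\in J:|f(F(x,v))-s|\leq\eta\}\to0\qquad\text{as }\eta\to0.
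\end{equation}
Otherwise, compactness and Fatou's lemma would give $x\in K$ and $s$ for which $\{v:f(F(x,v))=s\}$ has positive measure, contradicting (b).

Give $C(\R)$ the topology of locally uniform convergence. For $\psi\in C(\R)$ and $\epsilon>0$, call $(\psi,\epsilon)$ {\bf good} if from every point of $X$ one can reach $U$ using controls with $|v_n-\psi(f(x_n))|<\epsilon$. Such controls can always be chosen to avoid $Z$, so it is enough to check initial points in one core. By compactness of cores, the set of $\psi$ with $(\psi,\epsilon)$ good is open. For the same reason, Lemma \ref{LemBand} shows that $(0,\epsilon_1)$ is good for some large $\epsilon_1$.

Let $u_m\in C(\R)$ be the random function which takes independent uniform values in $[-1,1]$ at the nodes $i/m$, $i\in\mathbb Z$, and is affine between consecutive nodes.

\begin{lemma}\label{LemRefine}
Let $\Psi\subset C(\R)$ be compact, with $(\psi,\epsilon)$ good for all $\psi\in\Psi$. Let $Q=Q(c,r)$ be a core and let $\beta>0$. There are $0<\epsilon'\leq\epsilon/2$ and $m$ such that, for every $\psi\in\Psi$:

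(1) With probability at least $1-\beta$, the pair $(\psi+\epsilon u_m,\epsilon')$ is good.

(2) For every $x_0\in Q$ and every $w\in C(\R)$ with $|w|\leq2\epsilon'$, the sequence
\[
x_{n+1}=F\big(x_n,(\psi+\epsilon u_m+w)(f(x_n))\big)
\]
enters $U$ with probability at least $1-\beta$.
\end{lemma}
\begin{proof}
By compactness of $\Psi\times Q$, there are $L$ and $0<\rho<\epsilon$ such that every $(\psi,y)\in\Psi\times Q$ has a {\bf plan}, taken from a finite list. A plan is a sequence $v_0,\dots,v_{l-1}$ with $l\leq L$ and the following property. If $\|y_0-y\|\leq\rho$ and $y_{i+1}=F(y_i,v_i')$ with $|v_i'-v_i|\leq\rho$, then $y_l\in U$, and for $i<l$
\begin{equation}\label{EqPlan}
f(y_i)\leq c+1,\qquad\|\nabla f(y_i)\|\geq\rho,\qquad|v_i-\psi(f(y_i))|\leq\epsilon-\rho.
\end{equation}
Put $\epsilon'=\rho/4$ and $\Sigma=[\min f,c+1]$. Let $J$ be a compact interval containing all numbers within $2\epsilon$ of $\psi(\Sigma)$, for all $\psi\in\Psi$. We show that (1) and (2) hold for all large $m$.

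\smallskip
{\bf Proof of (1).} Let $K=Q(c,r/\Lambda)\cup\{f\leq c+1,\ \|\nabla f\|\geq\rho\}$. Choose $0<\epsilon''<\epsilon'/2$ so that changing $v$ by at most $\epsilon''$ moves $F(x,v)$ by at most $\rho$, for $x\in K$. By \eqref{EqSpread} there is $\eta>0$ such that $f(F(x,I))$ is an interval of length at least $\eta$, whenever $x\in K$ and $I\subset J$ is an interval of length $2\epsilon''$.

With probability tending to $1$ as $m\to\infty$, on every subinterval of $\Sigma$ of length $\eta$ the function $\epsilon u_m$ takes both a value above $\epsilon-\rho$ and a value below $-(\epsilon-\rho)$. Assume this, and put $\psi'=\psi+\epsilon u_m$.

Start anywhere in $Q$. Use controls within $\epsilon'/2$ of $\psi'\circ f$, avoiding $Z$, until the first return to $Q\cup U$. Let this be at $y=F(x^-,v^-)$. If $y\in U$ we are done. Otherwise $y\in Q$, and $x^-\in K$ by \eqref{EqExpand}. Take a plan for $(\psi,y)$.

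As $v$ ranges over $[v^--\epsilon'',v^-+\epsilon'']$, the point $y_0=F(x^-,v)$ stays within $\rho$ of $y$, and $f(y_0)$ covers an interval of length at least $\eta$. By \eqref{EqPlan}, the function $\psi'-v_0$ changes sign on this interval. So we can choose $v$ with $\psi'(f(y_0))=v_0$.

At this $y_0$, all controls in $[v_0-\epsilon'',v_0+\epsilon'']$ are permitted both by the plan and by the pair $(\psi',\epsilon')$. If $l>1$, the same argument lets us choose one for which $\psi'(f(y_1))=v_1$. Continuing in this way, we reach $y_l\in U$. Hence $(\psi',\epsilon')$ is good.

\smallskip
{\bf Proof of (2).} Let $0<r'<r$, and write $s_n=f(x_n)$. Let $\nu$ be the first time $n$ at which one of the following occurs:
\[
x_n\in U;\qquad\dist(x_n,Z)<r';\qquad|s_n-s_i|\leq2/m\ \text{ for some }i<n.
\]
Reveal the values of $u_m$ at the nodes only as they are needed. For $n<\nu$, the two nodes which determine $u_m(s_n)$ are new. So, given the past, $u_m(s_n)$ is a known convex combination of two independent uniform variables. It has density at most $1$, and it lies in any given interval $I\subset[-1,1]$ with probability at least $(|I|/2)^2$.

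Thus the control at time $n$ lies in $J$ and has conditional density at most $1/\epsilon$. Moreover, let $v$ be a number determined by the past, with $|v-\psi(s_n)|\leq\epsilon-\rho$. Since $|w|\leq\rho/2$, the control is within $\rho$ of $v$ with conditional probability at least $\kappa=(\rho/(2\epsilon))^2$.

Put $d=\lceil\log_2(r/r')\rceil$. From any time before $\nu$, \eqref{EqExpand} shows that within $d$ steps either the sequence visits $Q$ or $\nu$ occurs. From a visit to $Q$, with conditional probability at least $\kappa^L$ the controls follow a plan until it ends or $\nu$ occurs. In both cases $\nu$ occurs within $L$ steps. Hence, for any positive integer $D$ and $N=D(d+L)$,
\[
\PP(\nu>N)\leq(1-\kappa^L)^D .
\]

It remains to bound the two unwanted ways of stopping. Let $n<\nu$. By \eqref{EqExpand}, we can have $\dist(x_{n+1},Z)<r'$ only if $x_n\in Q$. For $x\in Q$, the point $F(x,v)$ moves along a line at a speed bounded below for $v\in J$. So this event has conditional probability at most $C_1r'$, with $C_1$ independent of $r'$ and $m$.

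Next apply \eqref{EqSpread} with $K=Q(c,r')$. For each $i\leq n$, the event $|s_{n+1}-s_i|\leq2/m$ has conditional probability at most a number $\omega(r',m)$ which tends to $0$ as $m\to\infty$.

The probability of never entering $U$ is therefore at most
\[
(1-\kappa^L)^D+C_1Nr'+N^2\omega(r',m),
\]
uniformly in $\psi,w,x_0$. Choose $D$ large. Then choose $r'$ small, noting that $N=O(\log(1/r'))$. Finally choose $m$ large.
\end{proof}

{\bf Construction of $\varphi$.} Let $Q_1\subset Q_2\subset\cdots$ be cores with union $X\setminus U$, and let $\beta_j=2^{-j-2}$. Starting from $\epsilon_1$, we choose non-random numbers $\epsilon_j,m_j$ by induction. Let $\xi_1,\xi_2,\dots$ be independent random functions, with $\xi_j$ distributed as $u_{m_j}$, and put $\psi_j=\sum_{i<j}\epsilon_i\xi_i$.

Suppose that $\epsilon_j$ and the law of $\psi_j$ are known. Let $\Gamma_j$ be the open set of $\psi$ for which $(\psi,\epsilon_j)$ is good. Since $C(\R)$ is a Polish space, there is a compact $\Psi_j\subset\Gamma_j$ with $\PP(\psi_j\in\Gamma_j\setminus\Psi_j)\leq\beta_j$. Lemma \ref{LemRefine}, applied to $\Psi_j,\epsilon_j,Q_j,\beta_j$, provides $\epsilon_{j+1}\leq\epsilon_j/2$ and $m_j$.

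Let $\Omega$ be the event that $\psi_j\in\Psi_j$ for all $j$. As $\psi_1=0\in\Gamma_1$, part (1) gives $\PP(\Omega)\geq1-2\sum_j\beta_j=1/2$. The series $\psi_\infty=\sum_j\epsilon_j\xi_j$ converges uniformly. Put
\[
\varphi(s)=\tau(s,\psi_\infty(s)).
\]
This function is continuous, and $a<\varphi<b$.

For each $j$ we have $\psi_\infty=\psi_j+\epsilon_j\xi_j+w_j$, where $|w_j|\leq2\epsilon_{j+1}$ and $(\psi_j,w_j)$ is independent of $\xi_j$. Fix $x_0\in X\setminus U$, and take $j$ with $x_0\in Q_j$. Condition on $(\psi_j,w_j)$ and apply part (2). The probability that $\Omega$ occurs and the orbit of $x_0$ misses $U$ is then at most $\beta_j$. Letting $j\to\infty$, this probability is $0$.

By Fubini's theorem, for almost every outcome in $\Omega$, almost every orbit enters $U$. Any such outcome gives the required $\varphi$. \qed

\subsection{Some examples}
{\bf Example 1.} Let $f(x)=\sum_i\gamma_iw(x^{(i)})$, where $w(t)=(t^2-1)^2+t$. This Morse function has $2^k$ local minima, only one of which is global. Theorem \ref{ThmArmijo} applies for almost all weights $\gamma_i>0$. If $w'(t)=0$, then no GD sequence can leave the hyperplane $\{x^{(i)}=t\}$. So for $k\geq2$, ``almost every $x_0$'' in that theorem cannot be replaced by ``every non-critical $x_0$''.

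\smallskip
The next three examples prove Theorem \ref{ThmSharp}. Take $A=\operatorname{diag}(\lambda_i)$ and
\[
f(x)=\tfrac12x^TAx-\chi(x).
\]
Here $\chi$ is smooth, has compact support in an open ball $B$ with $0\notin\overline B$, and is large enough that $\min f<0$. A small perturbation supported in $B$ makes all critical points other than $0$ non-degenerate, with distinct Hessian eigenvalues. In each case we give a set $\Delta$ with non-empty interior, on which $f\geq f(0)$, and which no step satisfying Armijo's condition can leave.

\smallskip
{\bf Example 2: $\alpha\geq1/2$.} Let $\lambda_1$ be the smallest eigenvalue. Take $\overline B\subset\{x^{(1)}>2\}$ and $\Delta=\{0\leq x^{(1)}\leq1\}$. For $0\neq x\in\Delta$, the first coordinate of $G_t(x)$ is $(1-t\lambda_1)x^{(1)}\leq1$, so the whole ray misses $B$. With $g=Ax$, Armijo's condition reads $t\,g^TAg\leq2(1-\alpha)\|g\|^2$. This forces $t\lambda_1\leq1$, and so $G_t(x)\in\Delta$.

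\smallskip
{\bf Example 3: a repeated eigenvalue.} Number the coordinates so that $\lambda_1=\lambda_2$. Take $\Delta=\{|x^{(1)}|\leq|x^{(2)}|\}$, and $\overline B$ disjoint from $\Delta$. Every step from $\Delta$ multiplies these two coordinates by the same number, and so stays in $\Delta$.

\smallskip
{\bf Example 4: stability for $\alpha>1/2$.} Choose $\lambda_1<\dots<\lambda_k$ and $\eta>0$ with
\[
2(1-\alpha)\lambda_k\leq\lambda_1-\eta,\qquad4\eta\leq\min\{\lambda_1,\lambda_2-\lambda_1\}.
\]
Let $f$ be as in Example 2, and let $\tilde f$ be $C^2$-close to $f$. After a small translation, $\nabla\tilde f(0)=0$, $\tilde f(0)>\min\tilde f$, and $\|\nabla^2\tilde f-A\|\leq\eta$ on the half-space $\{x^{(1)}\leq1\}$. By convexity, $\tilde f\geq\tilde f(0)$ there.

Write $x=(x^{(1)},x')$ and take $\Delta=\{\|x'\|\leq x^{(1)}\leq1\}$. For $0\neq x\in\Delta$ we have $\|\nabla\tilde f(x)-Ax\|\leq2\eta x^{(1)}$, so the ray from $x$ stays in the half-space. Armijo's condition gives $t(\lambda_1-\eta)\leq2(1-\alpha)$, and hence $t\lambda_k\leq1$. Then $y=x-t\nabla\tilde f(x)$ satisfies
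\[
\|y'\|\leq(1-t\lambda_2+2t\eta)x^{(1)}\leq(1-t\lambda_1-2t\eta)x^{(1)}\leq y^{(1)}\leq x^{(1)}.
\]
So $y\in\Delta$. This completes the proof of Theorem \ref{ThmSharp}.

\section{Conclusions}
Let $\alpha<1/2$, and let $f$ be a generic function with compact sublevels, bounded critical set and a spurious local minimum. Then a learning rate can have any two of the properties (C), (A), (G), but not all three. The pair (C), (A) is the case treated in \cite{truong}, and the other two pairs are Theorems \ref{ThmArmijo} and \ref{ThmCont}. Armijo's constant plays no role in avoiding saddle points in \cite{truong}, but for global minima $1/2$ is a sharp threshold.

{\bf Future work.} We leave three questions open.

First direction: can $h$ in Theorem \ref{ThmCont} be smooth? Our proof gives only the following. A compact set of orbits entering $U$ does so in bounded time, and this persists if $\varphi$ is replaced by a close smooth approximation between $a$ and $b$. So for any absolutely continuous initial law, smooth rates make the probability of failure arbitrarily small. We do not know how to make it $0$.

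Second direction: is there a version of Definition \ref{DefSpectral} which uses only the values of $f$ along the current ray, as ordinary backtracking does?

Third direction: the function in Example 3 is not real analytic. Does Theorem \ref{ThmArmijo}(iii) hold for every real analytic Morse function with compact sublevels?

\section{Appendix}
\subsection{Overview of previous results}
Avoidance of saddle points was proved for small constant rates by Lee et al.\ \cite{lee} and by Panageas and Piliouras \cite{pp}. Truong \cite{truong} treated a smooth state-dependent rate, and Mu\c{s}at and Boumal \cite{mb} a stabilised Armijo line search. These results do not distinguish local from global minima.

In \cite{truong2}, Truong allowed unbounded rates under Armijo's condition, and suggested that they may lead to better minima. There the step length still tends to $0$ with the gradient, so the capture argument of Section 1 applies. Our trial rate $\delta'$ deliberately violates that growth condition.

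A large constant rate makes sharp minima unstable; see Nar and Sastry \cite{ns}. Mohtashami, Jaggi and Stich \cite{mjs} proved almost sure convergence to the global minimum with such a rate. Their functions are one-point strongly convex about the global minimum, except in a region containing a sharp local one. We assume neither convexity nor any relation between the sharpness of different minima. Aminifard and Grapiglia \cite{ag} relax Armijo's condition in order to leave spurious minima, and their guarantees concern approximate stationarity.

The closest precursor of Theorem \ref{ThmArijmo} that we know is due to Ding, Feng and Lavaei \cite{dfl}. For a problem in decentralised control, they show that from almost every start there exists a path of descent directions to a global optimum. Like ours, their path jumps from very near a local minimum. However, its directions need not be gradient directions, and they are chosen with knowledge of the optimum.

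Josz and Ouyang \cite{jo} show that every local minimum of a smooth semi-algebraic function is the limit of GD with small rates from a suitable initial point. Random search \cite{sw} converges globally by sampling in all directions. We know of no earlier published result giving convergence to a global minimum of a generic function along exact gradient directions, either under Armijo's condition or with a continuous autonomous rate.

\subsection{Sources of the ideas}
It is classical that the rates $1/\lambda_i$ minimise a quadratic in $k$ steps, and Fletcher's method \cite{fletcher} is built on this. Randomly relaxed gradient steps appear in Raydan and Svaiter \cite{rs}. Jordan \cite{jordan} studies linear iterations as control systems, and the last part of Lemma \ref{LemSteer} is a computation of that kind. The treatment of saddle points in Step 2 follows \cite{lee,mb}. Replacing random controls by a rapidly oscillating function of the state is in the spirit of the elimination of randomisation by Dvoretzky, Wald and Wolfowitz \cite{dww}.

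\end{document}
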